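# Covering regular invariants by convex barrier conditions: a generically exact count on compact domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant barrier-certificate condition of Wang, Chen, Xue, Zhan and Katoen is not convex, and its encoding is bilinear in the certificate and a multiplier. We ask how many convex conditions are needed to recognize the same invariants when the degree is unrestricted. We work on a compact connected domain. An invariant is *regular* if it has a certificate with a pole-free rational multiplier whose barrier has finite-order contact with every trajectory. For every polynomial vector field, we show that regular invariants containing the same chain-recurrent points, apart from isolated interior hyperbolic equilibria, are all recognized by one convex condition $\mathcal LB\le vB$ with a fixed polynomial $v$. For almost every vector field, in dimension and degree at least two, no convex condition recognizes two regular invariants that differ in this respect. This determines the number exactly for regular invariants. For the same fields, these conditions approximate all the remaining invariants. We also show that regularity cannot be dropped, and that the degree needed is not bounded in terms of the degrees of the data.

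**Keywords:** Barrier certificates; Inductive invariants; Bilinear matrix inequalities; Chain recurrence; Sums of squares

## 1. Introduction

A barrier certificate proves that a dynamical system never reaches an unsafe set. It is a function $B$ whose zero sublevel set contains the initial states, avoids the unsafe ones, and cannot be left by a trajectory. Prajna and Jadbabaie [2] enforce the last property by $\mathcal LB\le0$, where $\mathcal L$ is the Lie derivative. This condition and its relaxations in [3, 4] are convex in $B$, which permits synthesis by semidefinite programming.

Wang et al. [1] give up convexity. Using higher-order Lie derivatives, they admit every polynomial whose zero sublevel set is a separating invariant. Their sufficient sum-of-squares (SOS) encoding contains the inequality $\mathcal LB\le vB$ with an unknown multiplier $v$. The product $vB$ makes it a bilinear matrix inequality (BMI) rather than a linear one (LMI).

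The reason given in [1] for accepting this cost is that a convex condition may miss certificates. An invariant has many defining polynomials, however, and a condition that rejects one may accept another. This suggests a question.

> *If the degree is unrestricted, how many convex conditions does it take to recognize the invariants that the non-convex condition recognizes?*

Conceivably each invariant needs its own multiplier. We show that, for regular invariants (Definition 3), only the recurrent dynamics matters. The *signature* of such an invariant is the set of chain-recurrent points it contains, with isolated interior hyperbolic equilibria left out. Let $\kappa$ be the number of signatures. Our contributions, all for compact connected domains, are the following.

- For every polynomial vector field, $\kappa$ fixed multipliers recognize all regular invariants exactly (Theorem 1 and Corollary 1). This includes barriers tangent to the flow to any finite order. For regular solutions of the BMI, the SOS representation carries over as well (Theorem 2).
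- For almost every vector field, in dimension and degree at least two, fewer than $\kappa$ convex conditions do not suffice, however they are defined. The same $\kappa$ multipliers approximate the invariant of every certificate, regular or not (Theorem 3).
- For such fields on a ball or box, no finite family of convex conditions recognizes all invariants exactly, unless there are none. Moreover, even when $\kappa=1$, the degree needed has no bound in terms of the degrees of the data (Section 7).

These are results on expressiveness. We do not give an algorithm for finding the signatures.

*Paper structure.* Section 2 illustrates the results and Section 3 collects background. Section 4 relates certificates to attractors. Sections 5 and 6 prove the upper and lower bounds, and Section 7 examines their limits. Section 8 discusses related work and Section 9 concludes.

## 2. A bird's-eye view

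**Example 1 (three cycles).** Put $r=x_1^2+x_2^2$ and
$$f_0(x)=-(r-1)(r-2)(r-3)\,x+(-x_2,x_1)$$
on the domain $\{r\le4\}$. The initial and unsafe sets are the closed discs of radius $1/10$ about $(1,0)$ and $(\sqrt2,0)$. Let $f$ be a small perturbation of $f_0$, of degree 7, that is generic in the sense of Definition 5.

The phase portrait of $f_0$ is structurally stable. So $f$ has a source $e$ near the origin and cycles $\gamma_j$ near $r=j$ for $j=1,2,3$, of which $\gamma_1$ and $\gamma_3$ attract. The polynomials
$$B_0=r-\tfrac32,\qquad B_1=(r-\tfrac12)(r-\tfrac32),\qquad B_2=(r-\tfrac32)(\tfrac52-r)$$
are certificates.

**1) Read off the signatures.** Every separating invariant contains $\gamma_1$ and avoids $\gamma_2$. The source is not counted. Thus $B_0$ and $B_1$ have signature $\gamma_1$, while $B_2$ has signature $\gamma_1\cup\gamma_3$. Hence $\kappa=2$.

**2) Fix one multiplier per signature.** We take $\|x-e\|^2B_0$ and $\|x-e\|^2B_2$. No constant multiplier works at any degree (Remark 2).

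**3) Rescale.** Every regular certificate $B$ has a positive polynomial factor $h$ such that $\mathcal L(hB)\le v\,hB$ for one of these two multipliers $v$. The invariant does not change.

**4) Show that one condition is too few.** Along a segment of certificates joining the two signatures, some polynomial would vanish on all of $\gamma_3$. This is impossible, because $\gamma_3$ lies on no algebraic curve.

## 3. Mathematical foundations

**Systems.** Let $f$ be a polynomial vector field on $\mathbb R^n$, and write $\mathcal Lg=\langle\nabla g,f\rangle$. The domain $\mathcal X$ and the sets $\mathcal X_0,\mathcal X_u\subseteq\mathcal X$ are nonempty compact basic semi-algebraic sets, and $\mathcal X$ is connected. Sets such as $\{B\le0\}$ are taken inside $\mathcal X$. We denote by $\phi_t$ the complete smooth flow obtained by cutting off $f$ outside a neighborhood of $\mathcal X$.

**Definition 1 (Certificate [1]).** A polynomial $B$ is an *invariant barrier certificate*, or simply a *certificate*, if

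1. (initial) $B\le0$ on $\mathcal X_0$;
2. (consecution) no trajectory segment in $\mathcal X$ leads from $\{B\le0\}$ to $\{B>0\}$;
3. (separation) $B>0$ on $\mathcal X_u$.

Its *invariant* is $\Psi(B)=\{B\le0\}$ and its *barrier* is $\{B=0\}$. It is *strict* if $B<0$ on $\mathcal X_0$ and $\mathcal LB<0$ on the barrier.

In [1], following [5], consecution says that the first nonzero Lie derivative at each point of the barrier, if there is one, is negative. That formulation implies ours, and the two can differ only at the boundary of $\mathcal X$.

**Definition 2 (Convex condition).** A *convex condition* is any convex set $\mathcal K$ of certificates. It *recognizes* the invariants $\Psi(P)$ with $P\in\mathcal K$.

For a polynomial $v$, let $\mathcal K_v$ consist of the polynomials $P$ satisfying (initial), (separation) and $\mathcal LP\le vP$ on $\mathcal X$. This is a convex condition by Grönwall's inequality. The case $v=0$ is that of [2], and constant $v$ is that of [3].

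**Recurrence.** For compact $Y\subseteq\mathcal X$, let $\operatorname{Inv}Y$ be the union of the complete trajectories contained in $Y$. This set is compact. Put $\Lambda=\operatorname{Inv}\mathcal X$.

An *attractor–repeller pair*, or simply a *pair*, consists of disjoint compact sets $A,A^*\subseteq\Lambda$, invariant in both time directions, such that every other $x\in\Lambda$ has limit sets $\alpha(x)\subseteq A^*$ and $\omega(x)\subseteq A$. Either set may be empty. Define
$$\mathcal R=\bigcap_{(A,A^*)}(A\cup A^*).\tag{1}$$
By Conley's theorem [6], this is the chain-recurrent set of the flow on $\Lambda$. It contains all equilibria and cycles lying in $\mathcal X$.

Let $E$ be the finite set of hyperbolic equilibria that are interior to $\mathcal X$ and isolated in $\mathcal R$. Put
$$\mathcal C=\mathcal R\setminus E,\qquad \rho(x)=\prod_{e\in E}\|x-e\|^2 .$$
The set $\mathcal C$ is compact and invariant.

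**Approximation.** For any $m$, a function smooth near $\mathcal X$ is the $C^m$-limit, near $\mathcal X$, of polynomials having the same $m$-jets on $E$. This follows from Weierstrass approximation and Hermite interpolation. If $F_j\to0$ in $C^2$ near $\mathcal X$ and the 1-jets of $F_j$ vanish on $E$, then Taylor's theorem gives
$$|F_j|\le\varepsilon_j\rho\quad\text{on }\mathcal X,\qquad\varepsilon_j\to0.\tag{2}$$

**Sums of squares.** For $Y=\{x\in\mathbb R^n\mid g_1\ge0,\dots,g_l\ge0\}$, the *preordering* $\mathcal T(Y)$ consists of the sums of products of the $g_i$ with SOS coefficients. It is closed under multiplication. We use the following theorem of Schmüdgen [7] and Scheiderer [8, Example 3.18].

> Let $Y$ be compact and $p\ge0$ on $Y$. Suppose $p$ has at most finitely many zeros in $Y$, each interior to $Y$ and with positive definite Hessian. Then $p\in\mathcal T(Y)$.

## 4. Certificates as attractor–repeller pairs

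### 4.1. Regular certificates

**Definition 3 (Regularity and signature).** A certificate $B$ is *regular* if

- **(R1)** $\mathcal LB\le wB$ on $\mathcal X$ for a rational function $w$ whose denominator is positive on $\mathcal X$;
- **(R2)** the polynomials $B,\mathcal LB,\mathcal L^2B,\dots$ have no common zero in $\mathcal X$.

In that case $\Psi(B)$ is a *regular invariant*, and its *signature* is $\Psi(B)\cap\mathcal C$. The number of signatures, possibly infinite, is denoted by $\kappa$.

Condition (R2) need only be checked up to the completeness threshold $N_{B,f}$ of [1, 5]. Every solution of the sufficient SOS encoding in [1, Section 4.2] satisfies (R1), by its first-order constraint. Two further cases are covered.

**Lemma 1 (Existence of multipliers).** *Strict certificates are regular. Moreover, (R1) holds if $\nabla B\ne0$ and $\mathcal LB\le0$ at every zero of $B$ in some neighborhood of $\mathcal X$.*

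*Proof.* For strict $B$, compactness gives $\mathcal LB<cB^2$ for large $c$. Take $w=cB$.

For the second claim, put
$$w_0=\frac{\langle\nabla\mathcal LB,\nabla B\rangle}{\|\nabla B\|^2+B^2},\qquad F=\mathcal LB-w_0B .$$
On the zero set of $B$ near $\mathcal X$, the function $F$ is nonpositive and has zero normal derivative. Expanding about the nearest zero of $B$ gives $F\le cB^2$ near the barrier. After increasing $c$, this holds on all of $\mathcal X$. Take $w=w_0+cB$. ∎

**Remark 1.** Regular certificates need not survive perturbation. For $f=(1,0)$ on $[-1,1]^2$, the polynomial $B=x_2-x_1^3$ satisfies (R1) and (R2), yet $B+\varepsilon x_1$ violates consecution for every $\varepsilon>0$. Thus regularity does not require the strict validity assumed in the weak completeness theorem of [1].

**Definition 4 (Separating pair).** Let $Y_0,Y_u\subseteq\mathcal X$ be compact, possibly empty. A pair $(A,A^*)$ *separates $Y_0$ from $Y_u$* if

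- **(S1)** no trajectory segment in $\mathcal X$, even of length zero, leads from $Y_0$ to $Y_u$;
- **(S2)** every forward half-trajectory in $\mathcal X$ from $Y_0$ has its $\omega$-limit set in $A$;
- **(S3)** every backward half-trajectory in $\mathcal X$ from $Y_u$ has its $\alpha$-limit set in $A^*$.

**Lemma 2 (The pair of a regular certificate).** *Let $B$ be regular. Then $A=\operatorname{Inv}\{B\le0\}$ and $A^*=\operatorname{Inv}\{B\ge0\}$ form a pair, with $B<0$ on $A$ and $B>0$ on $A^*$. For every $\eta>0$, this pair separates $\{B\le0\}$ from $\{B\ge\eta\}$, and $\{B\le-\eta\}$ from $\{B\ge0\}$.*

*Proof.* Along a trajectory in $\mathcal X$, the function
$$t\mapsto \exp\Big(-\int_0^tw(\phi_sx)\,ds\Big)\,B(\phi_tx)$$
is nonincreasing by (R1). By (R2) it vanishes on no interval. So on a complete trajectory, $B$ is always negative, or always positive, or changes sign once from positive to negative. Monotonicity also gives (S1). The claims about limit sets follow because limit sets are invariant. ∎

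By (1), a regular certificate has no zero on $\mathcal R$, and its sign is constant along each trajectory in $\mathcal R$.

### 4.2. Strict certificates from pairs

The next result is a converse theorem in the form we need. Its proof uses duality, as in [9].

**Proposition 1 (Realizing a pair).** *Let $(A,A^*)$ separate $Y_0$ from $Y_u$. Let $v$ be a polynomial that is negative on $A$ and positive on $A^*$. Then some polynomial $P$ satisfies*
$$\mathcal LP<vP\ \text{ on }\mathcal X,\qquad P<0\ \text{ on }Y_0\cup A,\qquad P>0\ \text{ on }Y_u\cup A^*.$$

Such a $v$ always exists, by Weierstrass approximation.

*Proof.* By (S2) and (S3), $Y_0\cap A^*=Y_u\cap A=\emptyset$. So the pair also separates $Y_0\cup A$ from $Y_u\cup A^*$, and we may assume $A\subseteq Y_0$ and $A^*\subseteq Y_u$.

Suppose no $P$ exists. The triples $(vP-\mathcal LP,\,-P,\,P)$ form a subspace of $C(\mathcal X\sqcup Y_0\sqcup Y_u)$ that misses the open cone of positive functions. The Hahn–Banach and Riesz theorems give finite nonnegative measures $\mu,\mu_0,\mu_u$ on the three sets, not all zero, with
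$$\int(\mathcal LG-vG)\,d\mu=\int G\,d\mu_u-\int G\,d\mu_0 .\tag{3}$$
This holds for all polynomials $G$, and hence for all smooth $G$.

Fix $T>0$ and smooth functions $k\ge0$ and $\beta\ge1$, with $\beta=1$ on $\mathcal X$. Put
$$F_t=\exp\Big(-\int_0^t(v+k)\circ\phi_s\,ds\Big)\,\beta\circ\phi_t,\qquad G=\int_0^TF_t\,dt .$$
Then $\mathcal LF_t=\partial_tF_t+(v+k)F_t$, so $\mathcal LG-vG=kG+F_T-1$ on $\mathcal X$. Since $G\ge0$, (3) gives
$$\int F_T\,d\mu\le\mu(\mathcal X)+\int G\,d\mu_u .$$

Choose $k$ positive on $Y_u$ and supported within distance $1/j$ of it. By dominated convergence, we can scale $k$ so that the last integral is at most $1/j$. Let $\Omega_T$ be the set of $x\in\mathcal X$ with $\phi_{[0,T]}(x)\cap Y_u=\emptyset$. Fatou's lemma, as $j\to\infty$, yields
$$\int_{\Omega_T}\exp\Big(-\int_0^Tv\circ\phi_s\,ds\Big)\,\beta\circ\phi_T\,d\mu\le\mu(\mathcal X).\tag{4}$$

Say that $x\in\mathcal X$ *escapes forward* in either of two cases:

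- $x\in\Omega_T$ and $\phi_T(x)\notin\mathcal X$ for some rational $T>0$;
- the forward trajectory of $x$ stays in $\mathcal X\setminus Y_u$, and $\omega(x)\subseteq A$.

Letting $\beta\to\infty$ off $\mathcal X$ in (4) shows that the points of the first kind form a $\mu$-null set. For points of the second kind, the exponential in (4) tends to infinity with $T$, because $v<0$ on $A$. They form a null set by Fatou's lemma.

Define backward escape by replacing $(f,v,Y_0,Y_u,A,A^*)$ with $(-f,-v,Y_u,Y_0,A^*,A)$. This preserves the form of (3), so the points escaping backward also form a null set.

Suppose $x$ escapes in neither direction. Forward, it reaches $Y_u$ inside $\mathcal X$, or it stays in $\mathcal X$ with $\omega(x)\not\subseteq A$. Backward, it reaches $Y_0$ inside $\mathcal X$, or it stays in $\mathcal X$ with $\alpha(x)\not\subseteq A^*$. Three of the four combinations contradict (S1), (S2) or (S3). The fourth contradicts the definition of a pair.

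Hence $\mu=0$, and (3) gives $\mu_0=\mu_u$. Since $Y_0\cap Y_u=\emptyset$, both vanish, a contradiction. ∎

By Lemma 2 and Proposition 1, *the signatures are exactly the sets $A\cap\mathcal C$ for the pairs that separate $\mathcal X_0$ from $\mathcal X_u$*. Thus $\kappa$ can be read off from the phase portrait.

We also need a version of Conley's Lyapunov function [6] on $\mathcal X$. For $\delta>0$, let $\chi_\delta$ be a smooth function that equals $0$ on $(-\infty,0]$, equals $1$ on $[\delta,\infty)$, and has positive derivative in between.

**Lemma 3 (Lyapunov function).** *For compact $K\subseteq\mathcal X\setminus\mathcal R$, there is a smooth $W$ with $0\le W\le1$, $\mathcal LW\le0$ on $\mathcal X$, and $\mathcal LW<0$ on $K$.*

*Proof.* For $x\in K$ choose a pair as follows. If $x\in\Lambda$, take one with $x\notin A\cup A^*$. If the forward trajectory of $x$ leaves $\mathcal X$, take $(\emptyset,\Lambda)$. Otherwise take $(\Lambda,\emptyset)$.

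In each case the pair separates $\{x\}$ from $\emptyset$, and also $\emptyset$ from $\{x\}$. Apply Proposition 1 to both, with the same $v$. A positive combination $P$ of the two results satisfies $\mathcal LP<vP$ and $P(x)=0$.

For small $\delta$ we have $\mathcal LP<0$ on $\{|P|\le\delta\}$. So the Lie derivative of $\chi_\delta(P+\delta/2)$ is nonpositive on $\mathcal X$ and negative near $x$. By compactness, an average of finitely many such functions has the required properties. ∎

## 5. Fixing the multiplier via rescaling

No genericity is assumed in this section.

**Theorem 1 (Rescaling).** *Let $B$ be a regular certificate and $v$ a polynomial such that*

- **(M1)** *$\int v\operatorname{sgn}(B)\,d\mu>0$ for every invariant probability measure $\mu$ on $\mathcal C$;*
- **(M2)** *$v(e)B(e)\ge0$ for every $e\in E$.*

*Then $hB\in\mathcal K_v$ for some polynomial $h$ that is positive on $\mathcal X$.*

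**Corollary 1 (One multiplier per signature).** *Let $B_\sigma$ be any regular certificate of signature $\sigma$, and put $v_\sigma=\rho B_\sigma$. Then $\mathcal K_{v_\sigma}$ recognizes every regular invariant of signature $\sigma$. If $\mathcal C=\emptyset$, the condition $\mathcal LB\le0$ recognizes every regular invariant.*

*Proof.* If $B$ is regular of signature $\sigma$, then $v_\sigma B>0$ on $\mathcal C$ and $v_\sigma=0$ on $E$. If $\mathcal C=\emptyset$, then $v=0$ satisfies (M1) and (M2). In both cases Theorem 1 applies, and $\Psi(hB)=\Psi(B)$. ∎

To prove Theorem 1, we first construct a smooth factor and then make it polynomial. Ordinary approximation is not enough for the second step, because the inequality has no slack where the flow is tangent to the barrier. Higher-order Lie derivatives supply an exact correction there.

### 5.1. Solving along the flow modulo the barrier

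The following is an elementary instance of Gromov's algebraic inversion of underdetermined differential operators [10, Section 2.3.8].

**Lemma 4 (Algebraic inversion).** *Let $D,u,C$ be polynomials. Assume that $D>0$ on $\mathcal X$ and that $C$ satisfies (R2). Put $\mathsf T=D\mathcal L-u$. There are linear differential operators $\mathsf P,\mathsf Q$ with polynomial coefficients, and a polynomial $\Delta$ positive on $\mathcal X$, such that*
$$\mathsf T(\mathsf Qc)+C\,\mathsf Pc=\Delta c\qquad\text{for every smooth }c .$$

*Proof.* Let $J$ be the set of polynomials $p$ for which multiplication by $p$ has the form $\mathsf T\mathsf Q+C\mathsf P$. It contains $C$. Composing on the right with multiplications shows that $J$ is an ideal.

If $p=\mathsf T\mathsf Q+C\mathsf P$, then, as operators,
$$(D\mathcal Lp)=\mathsf T\circ p-p\circ\mathsf T=\mathsf T\circ(p-\mathsf Q\mathsf T)-C\,\mathsf P\mathsf T .$$
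Hence $J$ contains $(D\mathcal L)^jC$ for all $j$.

For $x\in\mathcal X$, let $j$ be least with $\mathcal L^jC(x)\ne0$. Then $(D\mathcal L)^jC(x)=D(x)^j\mathcal L^jC(x)\ne0$. By compactness, $\Delta=\sum_{j\le N}((D\mathcal L)^jC)^2\in J$ is positive on $\mathcal X$ for large $N$. ∎

### 5.2. A smooth factor

Fix $B$ and $v$ as in Theorem 1, and $w$ as in (R1). Write $Z$ for the barrier, and put $s=wB-\mathcal LB$, which is nonnegative on $\mathcal X$. Define
$$\Phi(h)=v\,hB-\mathcal L(hB),\qquad q(g)=vB-\mathcal LB-B\,\mathcal Lg .$$
Then $\Phi(\exp g)=q(g)\exp g$.

**Lemma 5 (Smooth rescaling).** *There are functions $g,b$, smooth near $\mathcal X$, and a constant $c_0>0$, such that*
$$q(g)\ge c_0B^2\rho\ \text{ on }\mathcal X,\qquad \mathcal Lg-(v-w)=Bb\ \text{ near }\mathcal X,\qquad b=-1\ \text{ on }Z .$$

*Proof.* We first define $g$ near the disjoint compact sets $Z$, $\mathcal C$ and $E$.

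*Near $Z$.* The polynomial $B^2$ satisfies (R2), since it vanishes to finite order along trajectories. Apply Lemma 4 with $\mathsf T=\mathcal L$, $C=B^2$ and $c=(v-w-B)/\Delta$. This gives smooth $g,b'$ with
$$\mathcal Lg=v-w-B-B^2b'.\tag{5}$$
Then $q(g)=s+B^2+B^3b'\ge B^2/2$ at the points of $\mathcal X$ near $Z$.

Near the other two sets we write $g=g'-\log|B|$, so that $q(g)=B(v-\mathcal Lg')$.

*Near $\mathcal C$.* Put $v_T=\frac1T\int_0^Tv\circ\phi_t\,dt$. The function $\operatorname{sgn}B$ is continuous and flow-invariant on $\mathcal C$. For some $T$ we have $Bv_T>0$ on $\mathcal C$. Otherwise, time averages along longer and longer segments would accumulate at an invariant probability measure violating (M1). Take
$$g'=-\frac1T\int_0^T(T-t)\,v\circ\phi_t\,dt .$$
Integration by parts gives $v-\mathcal Lg'=v_T$. Hence $q(g)>0$ near $\mathcal C$.

*Near $e\in E$.* The Jacobian $M$ of $f$ at $e$ is hyperbolic. So there is a linear form $\ell$ with $\ell\circ M=dv(e)$, and a quadratic form $V$ with $\langle\nabla V(y),My\rangle\le-\|y\|^2$. Take
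$$g'=\ell(x-e)+\lambda\operatorname{sgn}(B(e))\,V(x-e).$$
We have $v-\mathcal L(\ell(x-e))=v(e)+O(\|x-e\|^2)$. By (M2), a large $\lambda$ gives $q(g)\ge|B|\,\|x-e\|^2$ near $e$.

*Elsewhere.* Use cut-offs to glue these local choices into one smooth function $g_0$. There are $c_1>0$ and an open set $U\supseteq Z\cup\mathcal R$ with $q(g_0)\ge c_1B^2\rho$ on $U\cap\mathcal X$. On the compact set $K=\mathcal X\setminus U$ we have $|B|\ge\eta$ for some $\eta>0$.

By Lemma 2 and Proposition 1, there are polynomials $B_+$ and $B_-$ with
$$B_+<0\text{ on }\{B\le0\},\qquad B_+>0\text{ on }\{B\ge\eta\},$$
$$B_-<0\text{ on }\{B\le-\eta\},\qquad B_->0\text{ on }\{B\ge0\},$$
and with $\mathcal LB_\pm<0$ on $\{|B_\pm|\le\delta\}$ for some $\delta>0$. Take $W$ from Lemma 3 and put
$$G=\chi_\delta(B_+)(2+W)+\chi_\delta(-B_-)(2-W).$$

The first summand vanishes near $\{B\le0\}$. Its Lie derivative is nonpositive on $\mathcal X$ and negative on $K\cap\{B>0\}$. The second summand vanishes near $\{B\ge0\}$. Its Lie derivative is nonnegative on $\mathcal X$ and positive on $K\cap\{B<0\}$.

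Thus $B\,\mathcal LG\le0$ on $\mathcal X$, strictly on $K$. Since $q(g_0+kG)=q(g_0)-kB\,\mathcal LG$, the function $g=g_0+kG$ satisfies the required inequality for a large constant $k$.

Finally, $G=0$ near $Z$, so (5) gives $b=-1-Bb'$ there. Away from $Z$ we define $b$ by division. ∎

### 5.3. A polynomial factor

*Proof of Theorem 1.* Let $D$ be the denominator of $w$. The operator $\mathsf T=D\mathcal L-D(v-w)$ has polynomial coefficients, and
$$\Phi(h)=hs-B\,\mathsf Th/D .\tag{6}$$
Take $g,b$ from Lemma 5, and put $H=\exp g$ and $a=DHb$. Then $\mathsf TH=Ba$ near $\mathcal X$, and $\Phi(H)\ge c_0HB^2\rho$ on $\mathcal X$.

Apply Lemma 4 to $\mathsf T$ with $C=B$. For smooth $y,z$ define
$$c=\Delta\,\mathsf Ty+2D(\mathcal L\Delta)y-Bz,\qquad h=\Delta^2y-\mathsf Qc,\qquad a_h=\Delta z+\mathsf Pc .$$
Since $\mathsf T(\Delta^2y)=\Delta(c+Bz)$, we obtain
$$\mathsf Th=Ba_h\qquad\text{for every choice of }y,z.\tag{7}$$
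For $y=H/\Delta^2$ and $z=a/\Delta$ we get $c=0$ near $\mathcal X$, and therefore $h=H$ and $a_h=a$.

Now approximate these $y,z$ by polynomials in $C^m$, keeping their $m$-jets on $E$. Then $h$ and $a_h$ are polynomials. If $m$ exceeds the orders of the maps $(y,z)\mapsto h$ and $(y,z)\mapsto a_h$ by two, (2) gives
$$|h-H|+|a_h-a|\le\varepsilon\rho\quad\text{on }\mathcal X,$$
with $\varepsilon$ as small as we wish. By (6) and (7),
$$\Phi(h)=\frac hH\,\Phi(H)+\frac{B^2}{D}\Big(\frac hH\,a-a_h\Big).$$
The last term is $O(\varepsilon)B^2\rho$. So for small $\varepsilon$ there is $c_2>0$ with
$$h>0\text{ and }\Phi(h)\ge c_2B^2\rho\ \text{ on }\mathcal X,\qquad a_h<0\ \text{ on }Z.\tag{8}$$
Hence $hB\in\mathcal K_v$. ∎

### 5.4. Reduction to LMIs

The polynomial $\Phi(h)$ may have infinitely many zeros in $\mathcal X$. Its SOS representation therefore needs a separate argument.

**Theorem 2 (SOS rescaling).** *In Theorem 1, assume also that $w$ is a polynomial, $wB-\mathcal LB\in\mathcal T(\mathcal X)$, and $-B\in\mathcal T(\mathcal X_0)$. Then $h$ can be chosen so that $P=hB$ satisfies, for some $\epsilon>0$,*
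$$vP-\mathcal LP\in\mathcal T(\mathcal X),\qquad -P\in\mathcal T(\mathcal X_0),\qquad P-\epsilon\in\mathcal T(\mathcal X_u).\tag{9}$$

*Proof.* Take $h$ as above, with $D=1$. The last two memberships follow from Schmüdgen's theorem, applied to $h$ on $\mathcal X_0$ and to $P-\epsilon$ on $\mathcal X_u$.

For the first we use a splitting familiar from [8]. For any function $\tau$,
$$\Phi(h)=(h-B^2\tau)\,s+B^2(s\tau-a_h).\tag{10}$$
Choose a smooth $\theta$ with values in $[0,1]$ that is $0$ near $Z$ and $1$ outside a compact neighborhood of $Z$ on which $a_h<0$. For $\tau=\theta\,(h-\varepsilon\rho)/B^2$, the two coefficients in (10) are
$$(1-\theta)h+\theta\varepsilon\rho\qquad\text{and}\qquad(1-\theta)(-a_h)+\theta\,\frac{\Phi(h)-\varepsilon\rho s}{B^2}.$$
By (8), for small $\varepsilon>0$ both are at least a positive multiple of $\rho$ on $\mathcal X$. By (2), this remains true for a suitable polynomial approximation of $\tau$.

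The two coefficients are then polynomials whose zeros in $\mathcal X$ lie in $E$ and have positive definite Hessians. So both belong to $\mathcal T(\mathcal X)$, and by (10) so does $\Phi(h)$. ∎

For fixed $v$ and fixed degrees, (9) is a system of LMIs. Thus every solution of the sufficient BMI encoding in [1] that satisfies (R2) has the same invariant as a solution of (9), for one of the $\kappa$ multipliers $v_\sigma$.

## 6. Counting convex conditions for generic systems

**Definition 5 (Generic field).** The field $f$ is *generic* if

- **(G1)** every equilibrium in $\mathcal X$ is hyperbolic and lies on neither $\partial\mathcal X$ nor $\partial\mathcal X_0$;
- **(G2)** no nonzero polynomial vanishes on an arc of a nonstationary trajectory.

Fix $\mathcal X$, $\mathcal X_0$ and $n,d\ge2$. Then Lebesgue-almost every field of degree at most $d$ is generic. Condition (G1) follows from a dimension count, because $f\mapsto(f(x),f'(x))$ is linear and onto for each $x$.

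For (G2) we use Jaoui's theorem [11, Theorem A], which builds on [12]. It states that, outside a countable union of proper algebraic subsets of the coefficient space, the system is strongly minimal. In particular, the $n$ coordinates of every nonconstant solution are algebraically independent over $\mathbb C$.

Under (G2), condition (R2) says only that the barrier contains no equilibrium. A convex condition may still contain irregular certificates, so the lower bound needs a substitute for Lemma 2.

**Lemma 6 (The pair of an arbitrary certificate).** *Let $f$ be generic and $B$ any certificate. There is a pair with $B\le0$ on $A$ and $B\ge0$ on $A^*$ that, for every $\eta>0$, separates $\mathcal X_0\cup\{B\le-\eta\}$ from $\mathcal X_u\cup\{B\ge\eta\}$.*

*Proof.* By the Hartman–Grobman theorem, the equilibria $e\in\mathcal X$ have disjoint neighborhoods $N_e\subseteq\mathcal X$ of the following form. In continuous coordinates, $N_e=\{\|y\|\le1,\|z\|\le1\}$ and the flow is $(\mathrm e^{-t}y,\mathrm e^{t}z)$. Call $e$ *inner* if $B\le0$ on the unstable disc $\{y=0\}$, and *outer* otherwise.

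If $e$ is outer, then $B\ge0$ on the stable disc $\{z=0\}$. Indeed, let $B(0,z)>0$. For large $t$, the segment from $(y,\mathrm e^{-t}z)$ to $(\mathrm e^{-t}y,z)$ ends in $\{B>0\}$. By consecution it starts there too. Now let $t\to\infty$.

By (G2), it follows that for outer $e$ no nonstationary forward half-trajectory lies in $N_e\cap\{B\le0\}$. Likewise, for inner $e$ no nonstationary backward half-trajectory lies in $N_e\cap\{B\ge0\}$. Consequently each $e$ has an open neighborhood $U_e\subseteq N_e$ such that:

- if $e$ is outer, no segment in $N_e\cap\{B\le0\}$ leads from $\partial N_e$ to $U_e$;
- if $e$ is inner, no segment in $N_e\cap\{B\ge0\}$ leads from $U_e$ to $\partial N_e$.

Otherwise there would be such segments coming arbitrarily close to $e$. Their durations would tend to infinity, and a limit of their endpoints on $\partial N_e$ would give an excluded half-trajectory.

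Define
$$A=\operatorname{Inv}\Big(\{B\le0\}\setminus\bigcup_{e\text{ outer}}U_e\Big),\qquad A^*=\operatorname{Inv}\Big(\{B\ge0\}\setminus\bigcup_{e\text{ inner}}U_e\Big).$$
Inner equilibria lie in $A$ only, and outer ones in $A^*$ only. Together with (G2), this gives $A\cap A^*=\emptyset$.

Consider a nonstationary forward half-trajectory in $\{B\le0\}$. For each outer $e$, it is outside $N_e$ at some time and never enters $U_e$ afterwards. Hence its $\omega$-limit set lies in $A$. Symmetrically, a nonstationary backward half-trajectory in $\{B\ge0\}$ has its $\alpha$-limit set in $A^*$.

Now let $x\in\Lambda\setminus(A\cup A^*)$, so that $x$ is nonstationary. If $B\le0$ somewhere on its trajectory, then $\omega(x)\subseteq A$ by the preceding paragraph. If not, the trajectory meets $U_e$ for some inner $e$, since $x\notin A^*$. It then stays in $N_e$, so $\omega(x)=\{e\}\subseteq A$.

Similarly, if $B>0$ somewhere on the trajectory, then $\alpha(x)\subseteq A^*$. If not, the trajectory meets $U_e$ for some outer $e$, and its past lies in $N_e$. So $\alpha(x)=\{e\}\subseteq A^*$. Thus $(A,A^*)$ is a pair.

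Condition (S1) follows from consecution, and (S2) and (S3) have been shown for nonstationary trajectories. Near an equilibrium in $\mathcal X_0\cup\{B\le-\eta\}$ we have $B\le0$, using (G1). By consecution, such an equilibrium is inner. An equilibrium with $B>0$ is outer. ∎

**Theorem 3 (Exact count).** *Let $f$ be generic.*

1. *The regular invariants recognized by any one convex condition all have the same signature.*
2. *The least number of convex conditions that together recognize all regular invariants is $\kappa$. It is attained by the conditions $\mathcal K_{v_\sigma}$.*
3. *For every certificate $B$ and every $\eta>0$, some $\mathcal K_{v_\sigma}$ recognizes an invariant $\Psi$ with $\{B\le-\eta\}\subseteq\Psi\subseteq\{B<\eta\}$.*

*Proof.* (1) Suppose $P_0,P_1\in\mathcal K$ define regular invariants with different signatures. By Lemma 2, signatures are open and closed in $\mathcal C$. By (G1) and the definition of $E$, nonstationary points are dense in $\mathcal C$. So, after possibly exchanging $P_0$ and $P_1$, there is a nonstationary trajectory $\gamma\subseteq\mathcal C$ on which $P_0\le0<P_1$.

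Each $P_t=(1-t)P_0+tP_1$ is a certificate. By Lemma 6 and formula (1), either $P_t\le0$ on all of $\gamma$ or $P_t\ge0$ on all of $\gamma$. These two cases define nonempty closed sets covering $[0,1]$, so some $t$ lies in both. Then $P_t$ vanishes on $\gamma$. By (G2) it is the zero polynomial, which contradicts separation.

(2) Combine part (1) with Corollary 1.

(3) Lemma 6 and Proposition 1 give a strict certificate that is negative on $\{B\le-\eta\}$ and positive on $\{B\ge\eta\}$. It is regular by Lemma 1, so Corollary 1 applies. ∎

For generic fields and regular invariants, every convex condition is therefore subsumed by a single first-order condition with a fixed multiplier. One convex condition subsumes all others exactly when $\kappa\le1$.

The hypotheses of Theorem 1 are also necessary, apart from one borderline case.

**Proposition 2 (Admissible multipliers).** *Let $f$ be generic and $B$ regular. Let $v$ be a polynomial that vanishes at no equilibrium in $\mathcal C$. Then $hB\in\mathcal K_v$ for some polynomial $h$ positive on $\mathcal X$ if and only if (M1) and (M2) hold.*

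*Proof.* Sufficiency is Theorem 1. Conversely, let $P=hB\in\mathcal K_v$ and put $S=vP-\mathcal LP$, which is nonnegative on $\mathcal X$. Evaluating $S$ at equilibria gives (M2).

The barrier is nonempty because $\mathcal X$ is connected. So $S$ is not the zero polynomial, since otherwise $B$ would vanish along a trajectory through the barrier, contrary to (R2).

Lie derivatives integrate to zero against invariant measures. Applying this to $\operatorname{sgn}(P)\log|P|$, for $\mu$ as in (M1), gives
$$\int v\operatorname{sgn}(B)\,d\mu=\int\frac{S}{|P|}\,d\mu\ge0 .$$
In case of equality, $S$ vanishes on the support of $\mu$. By (G2) the support consists of equilibria, and $v=0$ at them. This was excluded. ∎

**Remark 2.** In Example 1, $\mathcal K_\lambda$ is empty for every constant $\lambda$. Indeed, any $P\in\mathcal K_\lambda$ is positive on $\gamma_2$. It is nonpositive on $\gamma_1$ and, by (G2), not identically zero there. Integrating $\mathcal LP\le\lambda P$ over the two cycles forces $\lambda=0$. Then $P$ is constant on $\gamma_2$, and hence everywhere by (G2), which is impossible.

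**Example 2 (Many signatures).** On $[-2,2]^n$, with $n\ge3$, consider
$$\dot y=(1-\|y\|^2)y+(-y_2,y_1),\qquad\dot z_i=z_i-z_i^3\quad(1\le i\le n-2).$$
Every nearby cubic field has a source near the origin and $2^{n-2}$ attracting cycles. Let $\mathcal X_u$ be a small ball about the origin, and $\mathcal X_0$ a small ball about a point of one cycle. Every union of attracting cycles that includes this one is the attractor of a separating pair. So almost every nearby cubic field needs at least $2^{2^{n-2}-1}$ convex conditions to recognize its regular invariants.

## 7. Limits of convex covering

The approximation in Theorem 3(3) cannot in general be replaced by equality.

**Proposition 3 (Irregular invariants).** *Let $n\ge2$, let $\mathcal X$ be a full-dimensional ball or box, and let $f$ be generic. If a certificate exists, then no finite family of convex conditions recognizes the invariants of all certificates.*

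*Proof.* By the proof of Theorem 3(3), there is a strict certificate $B$. Choose $0=t_0<t_1<\dots<t_\infty$ such that $B-t$ is strict for all $t\in[0,t_\infty]$. Choose interior points $p_k$ with $t_{k-1}<B(p_k)<t_k$. None of them is an equilibrium.

Put $F_k=\|x-p_k\|^2(B-t_k)$ and $m=\deg F_k+1$. Choose a linear form $\ell$ that does not divide the top-degree form of $F_k$, and set
$$C_k=F_k+\varepsilon_k\,\ell(x-p_k)^m,\qquad\varepsilon_k>0 .$$
This polynomial is irreducible. Indeed, in a proper factorization both top-degree forms would be multiples of powers of $\ell$. In coordinates centered at $p_k$, the form of degree $m-1$ would then be divisible by $\ell$.

For small $\varepsilon_k$, the function $C_k/\|x-p_k\|^2$ is $C^1$-close to $B-t_k$. So $C_k$ is a certificate. Its invariant contains a neighborhood of $p_k$ and contains no $p_j$ with $j>k$.

Let $P_k$ be any polynomial with $\Psi(P_k)=\Psi(C_k)$. It vanishes on a smooth $(n-1)$-dimensional piece of the barrier of $C_k$. Hence $C_k$ divides $P_k$, and $P_k(p_k)=0$. By (G2), $P_k<0$ at some point $p'$ shortly before $p_k$ on its trajectory.

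For $j<k$ we have $P_j(p_k)>0$. So for small $t>0$, the polynomial $(1-t)P_k+tP_j$ is negative at $p'$ and positive at $p_k$, violating consecution. No convex condition recognizes two of the invariants $\Psi(C_k)$. ∎

Nor can the growth in degree be bounded by the degrees of the data.

**Proposition 4 (Unbounded degree).** *In Example 1, remove from the domain the open disc of small radius $\varepsilon$ about a point $p\in\gamma_3$. Then $\kappa=1$. Let $d(\varepsilon)$ be the least $d$ such that a convex condition of polynomials of degree at most $d$ recognizes both $\Psi(B_0)$ and $\Psi(B_2)$. Then $d(\varepsilon)$ is finite and tends to infinity as $\varepsilon\to0$.*

*Proof.* Every trajectory outside $\gamma_2$ eventually enters the hole. So $\mathcal C=\gamma_1\cup\gamma_2$ and $\kappa=1$. Finiteness follows from Corollary 1.

Suppose $d(\varepsilon)$ is bounded along a sequence $\varepsilon\to0$. A convex combination of the two recognizing polynomials is a certificate $P_\varepsilon$ with zero integral over the remaining arc of $\gamma_3$. After normalization, a subsequence converges to a polynomial $P\ne0$ with zero integral over $\gamma_3$. By (G2), $P$ takes both signs on $\gamma_3$.

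Hence some trajectory segment close to $\gamma_3$, but disjoint from it, leads from $\{P<0\}$ to $\{P>0\}$. For small $\varepsilon$ this segment avoids the hole, so $P_\varepsilon$ violates consecution. ∎

## 8. Related work

Convex barrier conditions were developed in [2, 3, 4]. The inequality $\mathcal LB\le vB$ is the Darboux inequality of [13]. Wang et al. [1] fix a constant multiplier to initialize their algorithm, and compare the BMI with the condition of [2] at equal degree. Wu et al. [14] study the completeness of SOS encodings for a given constant multiplier. We compare the families of invariants instead, at unrestricted degree. To our knowledge, neither the exact rescaling of Theorem 1 nor a lower bound against all convex conditions was known. Vector barrier certificates [15] describe invariants by several inequalities and fall outside Definition 2.

Converse theorems [9, 16, 17, 18, 19] produce *some* certificate under robustness or Slater-type assumptions. Proposition 1 belongs to this line. Theorem 1 prescribes both the invariant and the multiplier, and it covers certificates that arbitrarily small perturbations destroy.

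Several of our tools are classical. The inequality $\mathcal LP<vP$ says that $P(x)y^2$ decreases along the extension $\dot y=-v(x)y/2$. Without the sets $Y_0$ and $Y_u$, Proposition 1 is therefore close to the theory of dichotomies and sign-indefinite Lyapunov functions [20, 21]. Replacing a function by its time average modulo a Lie derivative is standard in ergodic optimization; see [22]. Lemma 4 follows Gromov's idea [10]. Here the ideal of higher Lie derivatives, which [1, 5] use to decide invariance, makes a smooth rescaling polynomial.

## 9. Conclusion

On a compact connected domain and at unrestricted degree, one fixed multiplier per signature recognizes all regular invariants of a polynomial system. For generic systems no smaller family of convex conditions does so, and the same multipliers approximate all other invariants. For these systems, the non-convexity that remains among regular invariants is the choice of which nonstationary chain-recurrent trajectories to enclose.

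Two questions remain open. One is to bound the degree of the rescaling in terms of dynamical quantities, such as transit times between recurrent sets. The other is to find the exact count for non-generic fields with algebraic cycles, where the proof of Theorem 3 does not apply.
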